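# Provable Stochastic Convex Optimization with a Biased Prefix Sampler: exp(Θ̃(n^{1/3})) Queries at Inverse-Logarithmic Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

XOR-Projected Gradient Descent relies on a sampler whose probabilities are correct up to a factor $e^\delta$. This guarantee alone does not make gradient descent converge to the true optimum. We study the cost of removing the bias for a distribution on $n$ bits, given its unnormalized weights and such a sampler under every prefix. The classical reductions cost $\exp(\tilde O(\sqrt n))$.

For $\delta\le c/\log n$, with $c$ a small constant, we give an algorithm that costs $\exp(O(n^{1/3}\log n))$ per sample. It restores the $O(1/K)$ rate for constrained, Lipschitz, strongly convex problems. It also estimates the log-partition function within $\tilde O(1+n/t^2)$ in time $e^{O(t)}$, for $\log^3n\le t\le n$. We prove black-box lower bounds that match the exponent $1/3$ and the error $n/t^2$, up to logarithmic factors, when $\delta$ is inverse polylogarithmic. The lower bounds also hold for constant $\delta$, where our algorithm does not apply.

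## 1 INTRODUCTION

Constrained stochastic convex optimization asks for

$$\min_{x\in\mathcal C}\ F(x):=\mathbb E_{\theta\sim p}f(x,\theta),\qquad p(\theta)=w(\theta)/Z,\quad\theta\in\{0,1\}^n, \tag{1}$$

where $\mathcal C$ and each $f(\cdot,\theta)$ are convex. For a Markov random field, $w$ is easy to evaluate but $p$ is hard to sample.

XOR-SGD [Ding and Xue, 2021] and XOR-PGD [Ding et al., 2022] draw scenarios by XOR-Sampling [Ermon et al., 2013], which is correct up to a multiplicative factor. Their aim is to reach the true optimum using only that guarantee. The guarantee is not enough for those algorithms. Let $p$ be uniform on one bit, let the sampler return 1 with probability $0.6$, and take $f=\frac12(x-\theta)^2$ on $[0,1]$. The factor is below the permitted $\sqrt2$, yet the iterates converge to $0.6$. The sampler controls $\mathbb E[(\nabla f)^+]$, whereas the analysis needs $(\mathbb E\nabla f)^+$.

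We therefore ask what it costs any algorithm to remove the bias. The algorithm may evaluate $w$ and call the sampler under any prefix. The reduction of Jerrum, Valiant and Vazirani [1986], applied to blocks of $t$ bits, estimates $\log Z$ within $O(1+\delta n/t)$ in time $e^{O(t)}\mathrm{poly}(n)$. The walk of Sinclair and Jerrum [1989] removes an error $E$ at cost $e^{O(E)}\mathrm{poly}(n)$. For $\delta=1/\mathrm{polylog}(n)$, balancing the two gives $\exp(n^{1/2+o(1)})$.

**We show that the correct exponent is $1/3$ when $\delta$ is inverse polylogarithmic and at most $c/\log n$.** Theorem 1 reduces the error to $\tilde O(1+n/t^2)$, Corollary 1 applies this to problem (1), and Theorem 2 gives the matching lower bounds.

The key is to connect a distribution of known density to the sampler, through runs of the sampler of lengths $1,2,4,\ldots$. One end of this chain gives a lower bound on $\log Z$ and the other gives an upper bound. We make the two ends imitate each other in turn. Whenever the bounds disagree, the imitation reveals part of an unknown likelihood ratio, and only a limited amount can be revealed.

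*Correcting an approximate counter* is much cheaper: a polynomial factor can be removed in polynomial time [Sinclair and Jerrum, 1989]. Rohatgi et al. [2025] extend that method to guided generation, and Golowich et al. [2026] prove a nearly quadratic query lower bound. Block and Shetty [2026] estimate $Z$ from a proposal whose unnormalized density ratio is known, which our model does not provide. Liu and Yin [2026] also proceed through coarse estimates of $\log Z$, and obtain the exponent $1/3$ for #BIS from a concave variational formulation of that problem.

Several ingredients are borrowed. The squared-predictor potential comes from regularity and multicalibration arguments [Trevisan et al., 2009; Hébert-Johnson et al., 2018]. Matching value functions is familiar from imitation learning [Swamy et al., 2021], and evaluating them on demand follows Kearns et al. [2002]. The lower bound uses backward coalescence as in Propp and Wilson [1996].

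Our lower bound concerns black-box access in a fixed variable order. It does not apply to algorithms that use an NP oracle directly, with which exact sampling is possible [Bellare et al., 2000].

**Notations** Logarithms are natural, and $\log^+=\max(\log,0)$. The letters $c,C$ denote positive absolute constants that may change between lines. A tilde hides powers of $\log n$. Real arithmetic has unit cost. We write $\psi(z)=\min(z^2,|z|)$.

## 2 PRELIMINARIES

### 2.1 Distribution and Sampler

Let $w\ge0$ and $Z=\sum_\theta w(\theta)>0$. For a prefix $u$, let $Z(u)$ be the total weight of its extensions and let $p_u$ be the conditional distribution.

A *$\delta$-sampler* takes a prefix $u$ and reports if $Z(u)=0$. Otherwise it returns an independent draw from a fixed, unknown distribution $q_u$ with

$$e^{-\delta}p_u\le q_u\le e^{\delta}p_u .$$

Thus $e^\delta$ plays the role of $\rho\kappa$ in Ding et al. [2022]. The distributions $q_u$ need not be conditionals of one another. A *query* is a sampler call or an evaluation of $w$.

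### 2.2 Two Known Tools

The first tool is the weighted form of the Sinclair–Jerrum theorem. Appendix A recalls its proof.

**Lemma 1.** Given numbers $\hat Z(u)$ within a factor $A$ of $Z(u)$ for every $u$, one can sample within total variation $\varepsilon$ of $p$ using $\mathrm{poly}(n,A,\log(1/\varepsilon))$ operations and evaluations of $\hat Z$ and $w$.

**Lemma 2** [Lacoste-Julien et al., 2012]. Let $F$ be $\mu$-strongly convex on a closed convex set. Run projected gradient descent with steps $2/(\mu(k+1))$ and unbiased subgradients of norm at most $G$. Then $\hat x_K=\frac{2}{K(K+1)}\sum_{k\le K}kx_k$ satisfies $\mathbb EF(\hat x_K)-\min F\le2G^2/(\mu(K+1))$.

## 3 BIAS-CORRECTED PROJECTED GRADIENT DESCENT

By Lemmas 1 and 2, it suffices to estimate partition functions coarsely. We describe the estimator, analyze it, and then return to problem (1).

### 3.1 The Estimator

**Blocks.** Group the bits into blocks of $k$ and pad with forced bits. The prefixes then form a tree of depth $m=2^\ell=O(1+n/k)$, with $\ell\ge1$.

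At each node encountered, estimate the sampler's child probabilities to accuracy $2^{-k}n^{-6}$ and store them. Delete children whose estimate is below $2^{-k}n^{-3}$. Normalize the remaining estimates to get a known kernel $r$, and reject sampler outputs that use a deleted child. This costs $2^{O(k)}\mathrm{poly}(n)$ per operation and changes every surviving $Z(u)$ by a factor $1-O(n^{-2})$. We may assume $\delta\ge1/n$. After doubling $\delta$, we work on the pruned tree.

A *segment of level $i$* is a path from depth $j2^i$ to depth $(j+1)2^i$, for some integer $j$. A segment $\gamma$ of positive level has two halves $\gamma_1,\gamma_2$. A full path $\theta$ is a segment of level $\ell$.

Let $p(\gamma)$ be the probability of $\gamma$ given its first node. Let $q(\gamma)$ be its probability under a sampler call at that node, except that $q=r$ at level 0. Then $|\log(q/p)|\le\delta$, so the unknown function

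$$h(\gamma)=\log\frac{q(\gamma)}{q(\gamma_1)q(\gamma_2)}\qquad\text{satisfies}\qquad|h|\le3\delta .$$

**Ladders.** The algorithm declares some segments of positive level to be *cut*, meaning that the sampler is restarted at their midpoint. A segment with a cut half is always cut. Put $\bar q(\gamma)=q(\gamma)$ if $\gamma$ is uncut, and $\bar q(\gamma)=\bar q(\gamma_1)\bar q(\gamma_2)$ otherwise.

A *ladder* consists of known cuts, known weights $\omega>0$, and a known prediction $a$ of $h$, such that:

- **(L1)** $|a|\le3\delta$, and $a=0$ on cut segments.
- **(L2)** $\omega(\gamma)=\Omega(\gamma)e^{-a(\gamma)}$, where $\Omega(\gamma):=\omega(\gamma_1)\omega(\gamma_2)$.
- **(L3)** $\pi_i:=\bar q\,\omega$ is a probability distribution on the level-$i$ segments from each starting node.
- **(L4)** For $i\geq1$ and each starting node, $a$ has the same mean under $\pi_i$ and under two steps of $\pi_{i-1}$.

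Each $\pi_i$ extends to longer segments by concatenation. On a level-$i$ segment, $\pi_i/\pi_{i-1}$ equals $e^{h-a}$ if the segment is uncut, and 1 if it is cut.

**Passes.** A *pass* builds a new ladder, marked by primes, one level at a time. An upward pass ($s=+1$) keeps $\pi_0$, and a downward pass ($s=-1$) keeps $\pi_\ell$. At level $i$, an already rebuilt kernel $P'$, the *leader*, is imitated by a *follower* $Q'$.

| pass | old leader $P$ | old follower $Q$ | leader's change $\lambda$ |
|---|---|---|---|
| upward | $\pi_{i-1}$ | $\pi_i$ | $\log(\Omega'/\Omega)$ |
| downward | $\pi_i$ | $\pi_{i-1}$ | $\log(\omega'/\omega)$ |

All entries are regarded as functions of a level-$i$ segment $\gamma$.

Let $N(\gamma)$ be the number of old cut segments plus the number of new cut segments inside $\gamma$, including $\gamma$ itself. Since $\log(\bar q/r)$ is the sum of $h$ over uncut subsegments,

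$$|\log(P'/P)-\lambda|\le3\delta N. \tag{2}$$

Define

$$\mathcal G=\{N=0,\ |\lambda|\le1\},\qquad \rho=\psi(\lambda)+2\cdot\mathbf 1_{\mathcal G^c}+(1-e^{-\lambda})\mathbf 1_{\mathcal G},$$

$$X(\theta)=\log\frac{w(\theta)}{r(\theta)}-\sum_{\gamma\subseteq\theta}a(\gamma).$$

Cuts are needed to keep sampling affordable. Each segment of positive level has a *weight allowance* $B$, which may grow by a factor $e^b$ per round. Here $b=C_0\ell^2$ for a large constant $C_0$. A segment whose weight exceeds its allowance is cut, and its *backlog* $D$ records the excess.

The following $O(\ell)$ functions of $\theta$ are *tracked* from the moment they are defined until the end of the pass:

- the old $X$;
- for each level, the sums along $\theta$ of $a^2$, $a'^2$, $D$, $D'$, $\lambda$, $\psi(\lambda)$ and $\rho$;
- for each level, the numbers of old and new cuts along $\theta$.

We state the algorithms with exact expectations. Appendix B replaces them by estimates and bounds the cost.

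**Algorithm 1: Transfer$(i,s)$**

1. For each node $v$ that ends a level-$i$ segment, let $M(v)$ be the vector of conditional expectations of the tracked functions under $P'$, given $v$.
2. Give each segment $\gamma$ from $u$ to $v$ the feature $\Phi(\gamma)=(\text{new cut status},\mathbf 1_{\mathcal G},a,\lambda,M(v))$.
3. On segments that are now uncut, set $e^{sa'}=\mathbb E_{P'}[e^{sh}\mid u,\Phi]$ and $Q'=P'e^{s(h-a')}$.
4. On segments that are now cut, set $a'=0$ and $Q'=P'$.
5. If $s=+1$, put $\pi_i'=Q'$. If $s=-1$, define $\pi_{i-1}'$ by the marginal of the first half and the conditional law of the second half under $Q'$. Put $\omega'=\pi'/\bar q'$.

**Algorithm 2: Estimate $\log Z$ in $R$ rounds**

1. Cut every segment of positive level. Set $a=D=0$ and $\omega=B=1$.
2. For $j=1,\ldots,R$:
   1. Record $Y_j=\mathbb E_{\pi_0}X$.
   2. *Upward pass.* For $i=1,\ldots,\ell$, update each level-$i$ segment as follows, and then call Transfer$(i,+1)$.
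      - If both halves are now uncut, set $B'=\max(B,\min(\Omega',e^bB))$. Otherwise set $B'=B$.
      - Cut the segment if and only if a half is now cut or $\Omega'>B'$.
      - Set $D'=\log^+(\Omega'/B')$.
   3. *Downward pass.* Adopt the new ladder, and keep its cuts, $B$ and $D$ fixed. Call Transfer$(i,-1)$ for $i=\ell,\ldots,1$, and adopt the result.
3. Return $\frac1R\sum_jY_j$.

### 3.2 Analysis

**Theorem 1.** There is $c>0$ such that the following holds for all large $n$, all $\delta\le c/\log n$, and all $t$ with $\log^3n\le t\le n$. Given $w$ and a $\delta$-sampler, one can estimate $\log Z$ within

$$O\!\left(1+\frac{n\log^3n}{t^2}\right),$$

with probability at least $3/4$, using $e^{O(t)}$ time and queries.

Throughout the proof, $\delta\ell$ is at most a sufficiently small constant.

**Lemma 3.** Each pass produces a ladder. In each transfer, $\Phi$ has the same law under $P'$ and $Q'$ from every starting node. Every currently tracked function has the same expectation under $P'$ and $Q'$.

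*Proof.* Lines 3 and 4 give $\mathbb E_{P'}[Q'/P'\mid u,\Phi]=1$. Hence $Q'$ is a probability kernel with the same law of $\Phi$. Since $a'$ is a function of $(u,\Phi)$, (L4) follows. Properties (L1) and (L2) are immediate.

The process $M$ is a martingale under $P'$. Its one-step laws are unchanged under $Q'$, so it is also a martingale under $Q'$. Its terminal values are the tracked functions. ∎

Thus a tracked function has one expectation for the rest of the pass, which we write simply as $\mathbb E$.

Put $\Delta=s(a'-a)$. The follower's log-weight changes by $\lambda-\Delta$. The next lemma shows that correcting the prediction increases its mean square, up to a small loss caused by the change of leader.

**Lemma 4.** Fix a transfer and a starting node, and take expectations under $P'$. Let $\kappa=\mathbb E\Delta^2$ and $\tau=\mathbb E\rho$. Then

$$0\le\tau\le C\,\mathbb E[\lambda+2N], \tag{3}$$

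$$|\mathbb E\Delta|\le C\big(\kappa+\sqrt{\tau\kappa}+\delta\tau\big), \tag{4}$$

$$\mathbb E[a'^2-a^2]\ge\kappa/2-C\delta^2\tau. \tag{5}$$

*Proof.* By (2), $P=e^{-\lambda}P'$ on $\mathcal G$. Therefore

$$\tau=\mathbb E\psi(\lambda)+P'(\mathcal G^c)+P(\mathcal G^c)\ge0. \tag{6}$$

Again by (2), $\mathbb Ee^{-\lambda-N}\le1$. Since $e^{-z}-1+z\ge\psi(z)/3$, we get

$$\mathbb E\psi(\lambda+N)\le3\,\mathbb E[\lambda+N].$$

In particular $\mathbb E[\lambda+N]\ge0$. Pointwise, $\rho\le\lambda+4\psi(\lambda)+3N$ and $\psi(\lambda)\le\psi(\lambda+N)+2N$. These inequalities give (3).

Let $\varphi$ be either the constant 1 or the function $a$. Properties (L3) and (L4) of the old ladder say that $\mathbb E_P[\varphi\,(Q/P-1)]=0$. On $\mathcal G$ we have $\mathbb E[Q/P\mid\Phi]=e^\Delta$, and everywhere $|Q/P-1|\le C\delta$. Because $\varphi$, $\lambda$ and $\mathbf 1_{\mathcal G}$ are functions of $\Phi$,

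$$\big|\mathbb E[\mathbf 1_{\mathcal G}\,\varphi\,e^{-\lambda}(e^\Delta-1)]\big|\le C\delta\|\varphi\|_\infty P(\mathcal G^c).$$

On $\mathcal G$ we have $|\Delta-e^{-\lambda}(e^\Delta-1)|\le C(\Delta^2+|\lambda\Delta|)$. Off $\mathcal G$ we use $|\Delta|\le6\delta$. By Cauchy–Schwarz and (6),

$$|\mathbb E[\varphi\Delta]|\le C\|\varphi\|_\infty\big(\kappa+\sqrt{\tau\kappa}+\delta\tau\big).$$

Taking $\varphi=1$ gives (4). Taking $\varphi=a$ in the identity $\mathbb E[a'^2-a^2]=\kappa+2s\,\mathbb E[a\Delta]$ gives (5). ∎

We now sum over a pass. Define the *energy* of a path as

$$\mathcal E(\theta)=\sum_{\gamma\subseteq\theta}a(\gamma)^2\le9\delta^2m .$$

Let $\mathcal N=\mathbb EN(\theta)$. Number the transfers $1,\ldots,\ell$ in the order performed. Let $T_i$ be the expected sum of $\lambda-\Delta$ along a path of the $i$-th follower, and let $T_0=0$. Put

$$U=\max_{0\le i\le\ell}T_i+2\mathcal N\ \ge\ 2\mathcal N .$$

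**Lemma 5.** There is $c_1>0$, independent of $C_0$, such that every pass satisfies

$$\ell\,\mathbb E[\mathcal E'-\mathcal E]\ge c_1U-\mathcal N,\qquad \mathbb E\sum_{\gamma\subseteq\theta}\psi(\lambda(\gamma))\le C\ell U .$$

*Proof.* Let $\kappa_i$ and $\tau_i$ be the expected sums of $\kappa$ and $\tau$ along a path of the $i$-th follower.

Since $\rho$ is a function of $\Phi$, $\tau_i$ is the follower's expected sum of $\rho$. That sum is tracked, so it has the same expectation under the leader. The leader's expected sum of $\lambda$ is $T_{i-1}$. Hence (3) gives $\tau_i\le CU$, and (6) gives the second claim.

Let $\mathcal K=\sum_i\kappa_i$. The sum of $\lambda$ is also tracked, so (4) yields

$$T_i\le T_{i-1}+C\big(\kappa_i+\sqrt{U\kappa_i}+\delta U\big).$$

Summing over $i$,

$$U\le2\mathcal N+C\big(\mathcal K+\sqrt{\ell U\mathcal K}+\delta\ell U\big).$$

Because $\delta\ell$ is small, $U\le C(\mathcal N+\ell\mathcal K)$. Finally, (5) and Lemma 3 give

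$$\ell\,\mathbb E[\mathcal E'-\mathcal E]\ge\ell\mathcal K/2-C(\delta\ell)^2U\ge c_1U-\mathcal N.\qquad∎$$

*Proof of Theorem 1.* Let $U_j$ be the value of $U$ in the upward pass of round $j$. Let $n_j$ be the expected number of cuts on a path after that pass, with $n_0=m-1$. The last follower of each pass is the first leader of the next. So the expected energy, backlog and number of cuts carry over between passes.

*Step 1: the error in round $j$ is at most $U_j+1$.* By (L2) and (L3),

$$X=\log Z+\log\frac{\pi_\ell}{\pi_0}+\log\frac{p}{\bar q}.$$

On a path with $n'$ cuts, the last term is at most $\delta(n'+1)$ in absolute value. Since relative entropy is nonnegative,

$$Y_j=\mathbb E_{\pi_0}X\le\log Z+\delta(n_{j-1}+1),\qquad \mathbb E_{\pi_\ell'}X'\ge\log Z-\delta(n_j+1).$$

Now $X'-X=\log(\omega'(\theta)/\omega(\theta))$, and $X$ is tracked. Hence $\mathbb E_{\pi'_\ell}X'=Y_j+T_\ell$, and therefore $|Y_j-\log Z|\le U_j+1$.

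*Step 2: cuts are rare.* In a downward pass, consider the oscillation of the change in log-weight over the segments from one node. Each transfer increases it by at most $12\delta$. Marginalizing and conditioning do not increase it. Both the old and the new kernel are normalized, so a downward pass increases $\log\Omega$ by at most $12\delta\ell<1$.

In the next upward pass, an uncut segment has $D'=0$. A cut segment has

$$D'\le D+1+\max(\lambda,0)\le D+2+\psi(\lambda).$$

If both halves of a cut segment are uncut, then $B'=e^bB$, and we may subtract $b$ on the right. At least a $1/\ell$ fraction of the cuts on any path are of this kind. By Lemma 5, the expected total backlog therefore increases in round $j$ by at most

$$C\ell U_j-(b/\ell-2)n_j.$$

The backlog starts at zero and is nonnegative. For $C_0$ large enough, it follows that

$$\sum_{j=1}^Rn_j\le\frac{c_1}8\sum_{j=1}^RU_j .$$

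*Step 3: the energy is bounded.* We have $\mathcal N=n_{j-1}+n_j$ in the upward pass and $\mathcal N=2n_j$ in the downward pass. Summing Lemma 5 over all passes gives

$$9\ell\delta^2m\ \ge\ c_1\sum_jU_j-n_0-4\sum_{j\geq1}n_j\ \ge\ \frac{c_1}2\sum_jU_j-m .$$

Thus $\sum_jU_j=O(m)$. By Step 1, the output has error $O(1+m/R)$.

Appendix B shows that the cost is $\exp(O(k+R\log^3n))$. Take $k=\lceil t\rceil$ and $R=\lceil t/\log^3n\rceil$. ∎

### 3.3 Convergence to the True Optimum

**Corollary 1 (Main).** Let $\delta\le c/\log n$. Given $w$ and a $\delta$-sampler, one can sample within total variation $\varepsilon$ of $p$ at cost $\exp(O(n^{1/3}\log n))\,\mathrm{polylog}(1/\varepsilon)$.

Suppose also that $\mathcal C$ is closed, and that each $f(\cdot,\theta)$ is $\mu$-strongly convex with subgradients of norm at most $G$ on $\mathcal C$. Then $K$ projected gradient steps with these samples, for $\varepsilon=(K+1)^{-2}$, give $\hat x_K\in\mathcal C$ with

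$$\mathbb EF(\hat x_K)-\min_{\mathcal C}F\le\frac{3G^2}{\mu(K+1)} .$$

*Proof.* Apply Theorem 1 with $t=n^{1/3}\log n$ to each prefix that Lemma 1 requests, padding the subproblem to $n$ bits. Store the median of $O(n+\log(1/\varepsilon))$ runs. With probability $1-\varepsilon/2$, the estimates at all prefixes are within a factor $\exp(O(n^{1/3}\log n))$. Lemma 1 then gives the sampler.

The $K$ samples can be coupled to agree with exact samples, except with probability $1/(K+1)$. Strong convexity gives $F-\min_{\mathcal C} F\le G^2/(2\mu)$ on $\mathcal C$, which covers that event. Now apply Lemma 2. ∎

## 4 A MATCHING LOWER BOUND

**Theorem 2.** There is $c>0$ such that the following holds for all large $n$. Let $0<\delta\le1$, and let $R$ be an integer with

$$\log n\le R\le c\,(\delta^4n/\log^5n)^{1/3}.$$

Consider any randomized algorithm that makes at most $(5/4)^R$ queries.

**(a)** For some $w$ and some $\delta$-sampler, its estimate of $\log Z$ has error at least $c\,\delta^3n/(R\log n)^2$ with probability at least $0.4$.

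**(b)** Let $f(x,\theta)=\frac12(x-\theta_1)^2$ and $\mathcal C=[0,1]$. For some $w$ and some $\delta$-sampler, its expected excess objective is at least $\delta^2/1000$.

For inverse-polylogarithmic $\delta\le c/\log n$, Theorems 1 and 2 together show that approximating $Z$ within a factor 2 takes $\exp(\tilde\Theta(n^{1/3}))$ queries. The same holds for solving the problem in (b) to expected accuracy $\delta^2/2000$.

The proof hides a random walk in the tree. Each phase of the walk forgets its starting point under every fixed pattern of sampler calls.

### 4.1 A Walk That Forgets

Put $\beta=\delta/100$, $L=\lceil3\log n\rceil$, and

$$g=\frac{(e^\beta-1)^2}{1+e^\beta+e^{2\beta}}=\Theta(\delta^2).$$

The walk has an integer height $z$. It runs for $R$ phases of $S=\lceil C\log n\rceil$ slots each, so there are $I=RS$ slots. For an integer $A\ge CL/g$, set

$$J_i=(I+i)LA,\qquad J=4ILA .$$

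Slot $i$ starts with $|z|\le J_{i-1}$ and proceeds as follows.

1. Draw a uniform direction $\sigma\in\{\pm1\}$.
2. Perform $\lceil2LJ/g\rceil$ steps. Write $y=\sigma z+J_{i-1}$. If $-J_i<\sigma z<J_i-1$, jump with probability $\max(y,A)/J$, and otherwise stay. A jump adds $2\sigma$ to $z$ with probability $1/(1+e^{\sigma\beta}+e^{2\sigma\beta})$, and adds $-\sigma$ otherwise.
3. In a final step, if $\sigma z=J_i-1$, add $\pm1$ with probability $1/(1+e^{\pm\beta})$. Erase $\sigma$.

Call these transitions *free*. Each satisfies $\mathbb Ee^{\beta(z'-z)}=1$. Reweighting by $e^{\beta(z'-z)}$ therefore gives another transition, which we call *guided*.

**Lemma 6.** Mark each step of slot $i$ as free or guided, arbitrarily. There is a height at which the slot ends with probability at least $1/12$, from every start.

*Proof.* Let $d_\sigma(j)$ be the mean change of $y$ in a jump at step $j$. Write $\alpha=1/(1+e^\beta+e^{2\beta})$. Under either mark, the two directions have long-jump probabilities $\alpha$ and $e^{2\beta}\alpha$, in some order. Hence

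$$d_+(j)+d_-(j)=3(1+e^{2\beta})\alpha-2=g .$$

Put $H_\sigma(j)=J^{-1}\sum_{j'\le j}d_\sigma(j')$, so that $H_++H_-=gj/J$. There is thus a first time $j^*$ in the slot at which some $H_\sigma$ reaches $L-2$. Fix that $\sigma$, which depends only on the marks. Before time $j^*$ we have $H_\sigma\ge-H_{-\sigma}>-(L-2)$.

Define $\phi(0)=0$ and $\phi'(y)=1/\max(y,A)$. While the walk is between the walls of step 2, Taylor's theorem shows that an increment of $\phi(y)$ has mean $d_\sigma(j)/J+O(1/(JA))$ and variance $O(1/(JA))$. These errors and variances sum to $O(L/(gA))$, which is a small constant.

By Doob's inequality, with probability at least $1/2$,

$$|\phi(y_j)-\phi(y_0)-H_\sigma(j)|\le1$$

until time $j^*$ or until a wall is reached. On this event, $\phi(y_0)\ge0$ prevents the walk from reaching the lower wall, where $\phi=-L$. The walk must reach the upper wall by time $j^*$. Otherwise $\phi(y_{j^*})\ge L-3\ge\phi(J)$, although $y<J$ between the walls.

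Our direction is drawn with probability $1/2$. After the upper wall is reached, the slot ends at $\sigma J_i$ with probability at least $1/3$. ∎

### 4.2 Proof of Theorem 2

*The instance.* Let $T=\Theta(I^2L^2A/g)$ be the length of the walk. Use blocks of $k=40R$ bits, and put $d=2^k$. Take $A$ maximal subject to $1+kT\le n$. The bound on $R$ ensures $A\ge CL/g$, and

$$\beta J_0=\Theta\big(\delta^3n/(R\log n)^2\big).$$

The first bit selects one of two $d$-ary trees of depth $T$. Their roots have heights $z_0,z_1\in[-J_0,J_0]$ with $|z_0-z_1|\le50$. The children of each node receive independent states drawn from the free transition. A leaf of height $z$ has weight $e^{\beta z}$. Leftover bits do not affect the weight and are sampled uniformly.

Given a nonempty prefix $u$, the sampler appends uniform bits up to the first block boundary at least $k$ bits beyond $u$, or up to the end if that comes first. It then descends, choosing each child with probability proportional to $e^{\beta z}$. Given the empty prefix, it first draws $\theta_1$ uniformly.

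By Hoeffding's inequality and a union bound, with probability $1-o(1)$ the average of $e^{\beta(z'-z)}$ over the children of every node is $e^{\pm\beta/T}$. On this event the sampler's probabilities telescope:

$$q_u(\theta)=2^{|u|-n}\,e^{-\beta\bar z}\,w(\theta)\,e^{\pm5\beta},$$

where $\bar z$ is the height at the last block boundary of $u$. Summing over $\theta$ shows that this is a $\delta$-sampler. This includes the empty prefix, because $|z_0-z_1|\le50$. It also shows that

$$Z(j)=2^{n-1}e^{\beta(z_j\pm5)}\qquad(j=0,1). \tag{7}$$

*An ideal experiment.* Let $Q=(5/4)^R$. Call a node *touched* if it lies on the path to a queried or returned leaf. Generate the states of a node's children when that node is first touched.

A call that makes weighted choices starts them at a node reached through at least $k$ uniform bits. Except with total probability $Q^2/d$, all these nodes are previously untouched.

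At a newly touched node, let $\xi_j=e^{\beta(z_j'-z)}$ for child $j$, and let $\bar\xi$ be their average. Compare the joint law of the children's states and the chosen index $j$ with independent free states and a uniform index. Its density is $\xi_j/\bar\xi$. Replacing this density by $\xi_j$ costs at most $\mathbb E|\bar\xi-1|\le d^{-1/2}$ in total variation.

Up to an error $Q^2/d+QT/\sqrt d=o(1)$, the experiment therefore has the following description. All returned bits are uniform. Each node is marked free or guided when it is first touched. Its state is drawn from the corresponding transition.

*The root heights are rarely needed.* Give every edge a table of independent random next states, with one entry for each mark and each current state. A marked path through one phase then defines a map from starting heights to final heights.

Two starting heights evolve independently until they meet, and together afterwards. By Lemma 6 they meet in each slot with probability at least $1/144$. There are at most $n$ starting heights. So the map is nonconstant with probability at most $n(143/144)^S\le1/4$.

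Call the nodes at phase boundaries *checkpoints*. Compute the height of each queried or returned leaf backward. To evaluate a checkpoint, read the tables on the phase above it. If the resulting map is constant, return its value. Otherwise evaluate the parent checkpoint too. Store all results.

Let $N_j$ be the number of checkpoints evaluated at the end of phase $j$, so $N_R\le Q$. When the first child of a checkpoint is evaluated, no table in that phase below that checkpoint has been read. So, conditionally on the history, this evaluation needs the parent with probability at most $1/4$. Any other evaluated parent has at least two evaluated children. Therefore

$$\mathbb EN_{j-1}\le\left(\tfrac14+\tfrac12\right)\mathbb EN_j .$$

A root height is thus read with probability at most $(3/4)^RQ=o(1)$. The algorithm's views under any two choices of $(z_0,z_1)$ are within total variation $o(1)$.

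*Conclusion.* For (a), compare $(0,0)$ with $(J_0,J_0)$. By (7), their values of $\log Z$ differ by at least $\beta(J_0-10)$.

For (b), compare $(0,50)$ with $(0,-50)$. By (7), the minimizers $p(\theta_1=1)$ lie on opposite sides of $1/2$, each at distance at least $\frac12\tanh(\delta/5)\ge\delta/11$. In one of the two cases, the output is on the wrong side with probability at least $1/2-o(1)$. Its excess objective is then at least $\delta^2/242$.

Averaging over the valid instances gives a fixed instance in both parts. ∎

## 5 CONCLUSION

For prefix samplers with inverse-polylogarithmic bias at most $c/\log n$, removing the bias takes $\exp(\tilde\Theta(n^{1/3}))$ queries. At that cost per sample, projected gradient descent reaches the true constrained optimum of a Lipschitz, strongly convex problem at rate $O(1/K)$.

We do not determine the exponent for a fixed constant factor such as $\sqrt2$. Theorem 2 and the classical reductions place it between $1/3$ and $1/2$, and Lemma 5 needs $\delta\log n$ to be small. We also leave open whether conditioning on arbitrary subsets of variables permits a polynomial-time correction.

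## References

- M. Bellare, O. Goldreich, E. Petrank. Uniform generation of NP-witnesses using an NP-oracle. *Information and Computation*, 2000.
- A. Block, A. Shetty. Partition function estimation under bounded f-divergence. arXiv:2602.23535, 2026.
- F. Ding, Y. Wang, J. Ma, Y. Xue. Provable constrained stochastic convex optimization with XOR-projected gradient descent. arXiv:2203.11829, 2022.
- F. Ding, Y. Xue. XOR-SGD: provable convex stochastic optimization for decision-making. *UAI*, 2021.
- S. Ermon, C. Gomes, A. Sabharwal, B. Selman. Embed and project: discrete sampling with universal hashing. *NIPS*, 2013.
- N. Golowich, A. Moitra, D. Rohatgi. The power of test-time training for approximate sampling. arXiv:2606.11437, 2026.
- Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*, 2018.
- M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combinatorics, Probability and Computing*, 2016.
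- M. Jerrum, L. Valiant, V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 1986.
- M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.
- S. Lacoste-Julien, M. Schmidt, F. Bach. A simpler approach to obtaining an O(1/t) convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.
- J. Liu, Y. Yin. Approximating #BIS in exp(Õ(n^{1/3})) time. arXiv:2611.06657, 2026.
- J. Propp, D. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures and Algorithms*, 1996.
- D. Rohatgi, A. Shetty, D. Saless, Y. Li, A. Moitra, A. Risteski, D. Foster. Taming imperfect process verifiers: a sampling perspective on backtracking. arXiv:2510.03149, 2025.
- A. Sinclair, M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation*, 1989.
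- G. Swamy, S. Choudhury, J. A. Bagnell, Z. S. Wu. Of moments and matching: a game-theoretic framework for closing the imitation gap. *ICML*, 2021.
- L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.

## Appendix

### A Proof of Lemma 1

Set $\hat Z=w$ at the leaves, and give the edge above $v$ the weight $\hat Z(v)$. Run the lazy weighted random walk from the root.

The total weighted degree is at most $2nAZ$. So the root has stationary mass at least $1/(2nA^2)$, and the leaves have total stationary mass at least $1/(2nA)$. Conditioned on being at a leaf, the stationary law is $p$.

The subtree at a non-root node $v$ has weighted degree at most $2nA^2\hat Z(v)$. Apply this to the topmost nodes on the side of any vertex partition that omits the root. The conductance is then at least $1/(4nA^2)$. The conductance bound on mixing [Sinclair and Jerrum, 1989], with repetition until the walk ends at a leaf, proves the lemma. ∎

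### B Implementation of Algorithm 2

**Sampling.** Call a measure $\nu$ on the segments from a node *available* if a procedure returns $\gamma$ with probability $\nu(\gamma)/n^2$ and otherwise fails.

Available measures are closed under addition, under concatenation of two segments, and under multiplication by a known function in $[0,W]$ with $W\geq1$, provided the result has mass at most $n$. Indeed, direct simulation gives probabilities that are too small by a known factor $H=O(Wn^2)$.

To restore that factor we use a linear Bernoulli factory. It turns a coin of bias $z$, with $Hz\le1/2$, into a coin of bias $Hz$ using $O(H)$ expected flips [Huber, 2016]. Apply it to the success of the direct simulation. If it reports success, repeat the direct simulation until a segment appears. This uses $O(H)$ calls in expectation.

We keep $\bar q\omega$ and $qB$ available.

- The mass of $qB$ grows by at most 2 per round. This is because $B$ grows only where both halves are uncut, and only up to $\Omega'$, and there $q\Omega'\le e^{3\delta}P'$. Since also $B'\le e^bB$, the measure $qB'$ is available.
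- In an upward transfer, on uncut segments, $P'e^h=q\Omega'\le qB'$ and $Q'=q\Omega'e^{-a'}$. On cut segments $Q'=P'$.
- In a downward transfer, $P'e^{-h}=Qe^{\lambda-a}$ on uncut segments, and $Q'=Qe^{\lambda-\Delta}$ everywhere. These multipliers are bounded, by Step 2 in the proof of Theorem 1.

Thus we can sample all the kernels, and estimate the masses that define $a'$, without evaluating $h$.

**Precision.** Let $\zeta=n^{-40}$. Subtract from $X$ its initial value at one leaf. All numerical features are then $O(n^3)$. Estimate $M$ within $\zeta$ and round the features to multiples of $\zeta$. This leaves $n^{O(\ell)}$ possible feature values at each node.

For each feature value, estimate its mass under $P'$ and under $P'e^{sh}$, with total error at most $\zeta$. Take $e^{sa'}$ to be the ratio of the two estimates, clipped to $[e^{-3\delta},e^{3\delta}]$. The laws of $\Phi$ under leader and follower then differ by $O(\zeta)$ in total variation, however rare some feature values are.

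After each transfer, rescale the weights by fresh estimates of their masses, so that $\bar q\omega$ has mass $e^{\pm\zeta}$. Let $\pi_i$ be its normalization. In a downward transfer, rescale the second half first and move its estimated mass to the first half. Properties (L2) and (L3) now hold within a factor $e^{O(\zeta)}$ per segment. These errors do not accumulate, because masses are re-estimated each time and every upward pass rebuilds (L2).

The proofs in Section 3.2 use exactness only in (L2), (L3), the equality of feature laws, and the martingale property of $M$. Their test functions are polynomially bounded. Those treated as functions of $\Phi$ vary by $O(\zeta)$ within a rounded feature value. Including the square root in (4), each inequality for a pass acquires an additive error $O(n^{10}\sqrt\zeta)$. The total over all passes is $o(1)$.

**Cost.** Compute every estimate only when it is first needed, using independent randomness, and store it. This is equivalent to drawing complete tables in advance, one transfer after another. There are $2^{O(n)}$ entries. For each entry, take the median of polynomially many runs, aborting any run that exceeds ten times its expected cost bound. Then all entries are accurate with probability $1-o(1)$.

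A table entry or a sample in one transfer needs $n^{O(\ell)}e^{O(b)}=\exp(O(\log^2n))$ expected calls to earlier procedures. There are $2\ell R$ transfers, and a base operation costs $2^{O(k)}\mathrm{poly}(n)$. The total cost is therefore $\exp(O(k+R\log^3n))$. Stopping at a constant multiple of this bound leaves success probability at least $3/4$. ∎
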